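# Generic robust linear semi-infinite programming duality under nonconvex uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna, Jeyakumar, Li and López proved that an uncertain linear semi-infinite program enjoys robust duality for every linear objective if and only if its robust moment cone is closed and convex. In this paper, we determine when both cone conditions hold for typical data. We consider programs with $n\ge2$ variables and a compact index set. The uncertainty sets are continuously parameterized by a compact metric space, and they are required to be convex only on a closed set $S$ of indices. We show that robust duality for all objectives is Baire generic, whatever the parameter space, exactly when $S$ contains the isolated indices (continuous data), the vertices ($C^1$ data), or the faces of dimension at most $n-2$ ($C^r$ data, $r\ge2$). In the differentiable cases the index set is a polytope or, more generally, a curved polyhedron. For $C^2$ data, if $S$ contains the faces of dimension less than $d\le n-2$, we prove that almost every polynomial perturbation satisfying the Slater condition has robust duality outside a set of objectives of Hausdorff dimension at most $n-d$. This bound is sharp. Generic forms of the robust Farkas lemma follow.

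**Keywords** Robust optimization · Semi-infinite linear programming · Robust duality · Nonconvex uncertainty · Genericity

**Mathematics Subject Classification** 90C34 · 90C46 · 90C31

## 1 Introduction

Robust optimization [3] protects a decision against all the values that uncertain data can take in prescribed sets. Beck and Ben-Tal [2] showed that, under convexity and regularity assumptions, the resulting worst-case value equals the best value of the dual problem over all scenarios. The present work concerns the semi-infinite form of this principle, due to Goberna, Jeyakumar, Li and López [9].

Consider a linear semi-infinite program with constraints $\langle a_t,x\rangle\ge b_t$, $t\in T$, in which $(a_t,b_t)$ is only known to lie in a set $\mathcal U_t\subset\mathbb R^{n+1}$. Its *robust counterpart* is

$$(RSP)\qquad \inf\{\langle c,x\rangle:\ \langle a,x\rangle\ge b\ \ \forall (a,b)\in\mathcal U_t,\ \forall t\in T\},$$

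and its *optimistic dual* is

$$(ODP)\qquad \sup\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)},\ (a_t,b_t)\in\mathcal U_t\ \forall t\in T\Big\}.$$

Here $\mathbb R^{(T)}_+$ consists of the nonnegative families with finite support. One always has $\sup(ODP)\le\inf(RSP)$. We say that *robust duality* holds at $c$ if the two values coincide and the supremum is attained whenever it is finite.

The main result of [9] (Theorems 1 and 2 there) states that, for a feasible $(RSP)$, robust duality holds at every $c$ if and only if the *robust moment cone*

$$M:=\bigcup_{(a_t,b_t)_{t\in T}\in\prod_t\mathcal U_t}\operatorname{co\,cone}\{(a_t,b_t),\ t\in T;\ (0_n,-1)\}$$

is closed and convex. The sufficient condition on the data given in [9, Corollary 1] requires, besides compactness and continuity, a Slater point and the convexity of *every* $\mathcal U_t$.

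Characterizations of this kind are available for convex, conic and infinite-dimensional problems [4–7, 13], and the principle has been extended to unbounded convex uncertainty sets [20]. The sufficient conditions on the data that we know from this literature, such as [7, Corollary 2.3], retain a convexity or generalized concavity assumption on the whole uncertainty.

Generic properties have been studied for deterministic semi-infinite programs [11, 14] and for convex and conic programs [8, 19]. In those settings a dual solution may combine any active constraints. In $(ODP)$ it may use only one element of each $\mathcal U_t$, and this restriction is the subject of the paper.

Since the cone conditions of [9] are necessary, they cannot be weakened for an individual problem. Our purpose is to find exactly when they can be dropped for typical problems. We assume that $n\ge2$, that $T$ is compact, and that $\mathcal U_t=u(t,Z)$, where $Z$ is a compact metric space and $u$ is continuous and of class $C^r$ in $t$. For $r\ge1$, $T$ is a curved polyhedron, for instance a polytope or a compact smooth manifold. Convexity of $\mathcal U_t$ is required only for $t$ in a closed set $S\subset T$. We make three contributions.

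Firstly, for $r\ge2$, we multiply the data by a polynomial matrix $A(t)$ of degree at most $2n$. For Lebesgue almost every $A$ for which the Slater condition holds, we obtain the following (Theorem 1). If $S$ contains the faces of dimension at most $n-2$, robust duality holds at every $c$. If $S$ contains the faces of dimension less than $d\le n-2$, it holds outside a set of Hausdorff dimension at most $n-d$.

Secondly, we prove that robust duality at every $c$ is Baire generic, for every $Z$, if and only if $S$ contains the following set (Theorem 2).

| Data | Indices at which convexity is needed |
|---|---|
| $C^0$ | isolated points of $T$ |
| $C^1$ | vertices of $T$ |
| $C^r$, $2\le r\le\infty$ | faces of $T$ of dimension at most $n-2$ |

No feasibility or Slater condition is assumed here. When $S$ misses a listed index, robust duality fails on a nonempty open set of data, for a suitable finite $Z$. The bound $n-d$ is also attained on an open set.

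Thirdly, we deduce generic forms of the robust Farkas lemma.

For finitely many smooth scenarios, a transversality count in the spirit of [14] suggests the threshold $n-2$. That method is not available when $Z$ has no differentiable structure. We use instead Minty's parameterization of monotone sets [17], whose use for dimension bounds and genericity we borrow from [8, 18], together with Glaeser's inequality for nonnegative functions [12]. For $r\le1$ we adapt Banach's category argument for nowhere differentiable functions [1].

Section 2 proves the almost everywhere result. Section 3 establishes the generic characterization and its sharpness. Section 4 treats the Farkas lemma, and Section 5 concludes.

## 2 Robust duality for almost all data

We begin with the notation. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th unit vector. We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure and $\dim_H$ for the Hausdorff dimension.

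A nonempty compact set $T\subset\mathbb R^m$ is a *curved polyhedron* if every $t\in T$ has the following property. There are an open neighborhood $O$ of $t$ and a $C^\infty$ diffeomorphism $\kappa=(\tau,\sigma)$ of $O$ onto an open subset of $\mathbb R^k\times\mathbb R^{m-k}$ such that

$$\kappa(t)=0,\qquad \kappa(T\cap O)=(\mathbb R^k\times P)\cap\kappa(O),\tag{1}$$

where $P$ is a pointed polyhedral convex cone, possibly $\{0\}$.

The number $k=k(t)$ is the dimension of the largest subspace contained in the tangent cone of $T$ at $t$, so it does not depend on the chart. A point $t'\in T\cap O$ satisfies $k(t')=k(t)$ if and only if $\sigma(t')=0$. We put $T^{(j)}:=\{t\in T:k(t)\le j\}$. For a polytope this is the union of the faces of dimension at most $j$. For a $d$-dimensional manifold without boundary it is empty when $j<d$.

Let $Z$ be a nonempty compact metric space and $r\in\{0,1,\dots,\infty\}$. If $r=0$, $T$ is any nonempty compact metric space and $Q:=T$. If $r\ge1$, $T$ is a curved polyhedron and $Q$ is a closed ball containing $T$ in its interior.

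Let $\mathcal X^r$ be the space of maps $u=(a,b):Q\times Z\to\mathbb R^{n+1}$ that are jointly continuous together with their $t$-derivatives up to order $r$. With uniform convergence of each of these derivatives, it is completely metrizable. Each $u$ defines an uncertain program through $\mathcal U_t:=u(t,Z)$.

Fix a closed, possibly empty, set $S\subset T$, and consider the closed subset

$$\mathcal D^r(S):=\{u\in\mathcal X^r:\ \mathcal U_t\text{ is convex for all }t\in S\}.$$

For a square matrix function $A$ on $Q$ we write $(Au)(t,z):=A(t)u(t,z)$. This operation preserves the convexity of each $\mathcal U_t$.

The data $u$ satisfy the *Slater condition* if there is $x_0$ with $\langle a(t,z),x_0\rangle>b(t,z)$ on $T\times Z$. By compactness, this is an open condition. We denote by $N(u)$ the set of $c\in\mathbb R^n$ at which robust duality fails, and by

$$K:=\operatorname{co\,cone}\big(u(T\times Z)\cup\{(0_n,-1)\}\big)\supset M$$

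the characteristic cone. We shall use the nonhomogeneous Farkas lemma [10, Corollary 3.1.2]: if $(RSP)$ is feasible, then $\inf(RSP)\ge\gamma$ if and only if $(c,\gamma)\in\operatorname{cl}K$.

Failures of robust duality are recorded by the following set. Let $E(u)$ consist of the vectors

$$w=\sum_{l=1}^n\lambda_l\,u(t_l,z_l),\qquad \lambda_l\ge0,\ (t_l,z_l)\in T\times Z,$$

whose representation satisfies:

- (E1) for some unit vector $y\in\mathbb R^{n+1}$, the function $\langle u(\cdot,\cdot),y\rangle$ is nonnegative on $T\times Z$ and vanishes at every $(t_l,z_l)$;
- (E2) $\lambda_1,\lambda_2>0$, $t_1=t_2\notin S$, and $u(t_1,z_1)$, $u(t_1,z_2)$ are linearly independent.

Varying $\lambda_1$ and $\lambda_2$ shows that

$$E(u)\ne\emptyset\ \Longrightarrow\ \dim_HE(u)\ge2.\tag{2}$$

**Lemma 1** *Let $u\in\mathcal D^r(S)$ satisfy the Slater condition. Then $N(u)$ is contained in the projection of $E(u)$ onto the first $n$ coordinates. If $E(u)=\emptyset$, then $M$ is closed and convex.*

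*Proof* The functional $\langle\cdot,(x_0,-1)\rangle$ is positive on the compact set generating $K$, so $K$ is closed. Fix $c$ and put $\alpha:=\inf(RSP)<+\infty$. If $\alpha=-\infty$, or if $\alpha$ is finite and $(c,\alpha)\in M$, weak duality gives $c\notin N(u)$.

Suppose that $\alpha$ is finite and $(c,\alpha)\notin M$. By the Farkas lemma, $(c,\alpha)\in K$ and $(c,\alpha+\epsilon)\notin K$ for all $\epsilon>0$. Hence some unit vector $y$ is nonnegative on $K$ and orthogonal to $(c,\alpha)$. Moreover, $(0_n,-1)$ has coefficient zero in every conic representation of $(c,\alpha)$.

By Carathéodory's theorem, $(c,\alpha)$ is a positive combination of linearly independent vectors $u(t_l,z_l)$. These are all orthogonal to $y$, so there are at most $n$ of them. Terms with a common index $t\in S$ add up to a positive multiple of one element of the convex set $\mathcal U_t$. Since $(c,\alpha)\notin M$, two terms must share an index outside $S$. After reordering, and repeating a term with coefficient zero if necessary, we obtain $(c,\alpha)\in E(u)$.

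Finally, let $E(u)=\emptyset$ and $(c,\gamma)\in K$. Then $\gamma\le\alpha<+\infty$, so $(c,\alpha)\in M$ and hence $(c,\gamma)\in M$. Thus $M=K$. □

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{n+1}$ of degree at most $2n$. We equip it with an inner product and put $D:=\dim\mathcal P$. For $t\in\mathbb R^m$ and $w\in\mathbb R^{n+1}$, define $J(t,w)\in\mathcal P$ by

$$\langle J(t,w),Y\rangle=\langle w,Y(t)\rangle\qquad\forall Y\in\mathcal P.$$

For fixed $u\in\mathcal X^2$, consider the convex cone

$$\mathcal C:=\{Y\in\mathcal P:\ \langle u(t,z),Y(t)\rangle\ge0\ \ \forall(t,z)\in T\times Z\}.$$

Given an integer $d\ge0$, let $\Gamma_d$ be the set of pairs $(Y,\nu)\in\mathcal C\times\mathcal P$ with $\langle\nu,Y\rangle=0$ that have the following property. There exist $p\le n$ distinct points $t_1,\dots,t_p\in T$, nonzero vectors $w_1,\dots,w_p$, a point $z\in Z$ and $\lambda>0$ such that

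- (G1) $\nu=\sum_{j=1}^pJ(t_j,w_j)$;
- (G2) $\langle\nu,Y'\rangle\ge\lambda\langle u(t_1,z),Y'(t_1)\rangle$ for all $Y'\in\mathcal C$;
- (G3) $k(t_1)\ge d$, and $u(t_1,z)$, $w_1$ are linearly independent.

Monotonicity alone would bound the dimension of $\Gamma_d$ by $D$. The next lemma gains $d$ dimensions.

**Lemma 2** *If $u\in\mathcal X^2$ and $0\le d\le D$, then $\Gamma_d$ is a countable union of Lipschitz images of subsets of $\mathbb R^{D-d}$.*

*Proof* Fix $p$ and $k\ge d$, and consider the tuples $\theta=(Y,\nu,(t_j,w_j)_{j\le p},z,\lambda)$ as above with $k(t_1)=k$. They form a separable metric space. By the Lindelöf property, it suffices to treat a neighborhood of one such tuple $\bar\theta$, whose entries we mark with bars.

Take a chart (1) at $\bar t_1$ and put $\varphi(\tau):=\kappa^{-1}(\tau,0)$. Let $L$ be the range of $\varphi'(0)$, a $k$-dimensional subspace of $\mathbb R^m$. By (G3), there is $\zeta\in\mathbb R^{n+1}$ with

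$$\langle\bar w_1,\zeta\rangle=0,\qquad\langle u(\bar t_1,\bar z),\zeta\rangle=1.$$

Define

$$\ell_j(t):=\prod_{l\ne j}\frac{\|t-\bar t_l\|^2}{\|\bar t_j-\bar t_l\|^2},\qquad Y_\xi(t):=\ell_1(t)\langle\xi,t-\bar t_1\rangle\,\zeta,\qquad H:=\{Y_\xi:\xi\in L\}.$$

Then $H$ is a $k$-dimensional subspace of $\mathcal P$. Let $\Pi$ be the orthogonal projection onto $H^\perp$. We claim that, for some constant $C_0$ and all tuples $\theta,\theta'$ near $\bar\theta$,

$$\|Y'-Y\|+\|\nu'-\nu\|\le C_0\|\Pi(Y'-\nu')-\Pi(Y-\nu)\|.\tag{3}$$

This proves the lemma, because it makes $(Y,\nu)$ a Lipschitz function of $\Pi(Y-\nu)\in H^\perp$, and $\dim H^\perp\le D-d$.

Suppose that the claim is false. Then there are sequences $\theta_i,\theta_i'\to\bar\theta$ with $\rho_i:=\|Y_i'-Y_i\|+\|\nu_i'-\nu_i\|>0$ such that

$$\frac{Y_i'-Y_i}{\rho_i}\to\dot Y,\qquad\frac{\nu_i'-\nu_i}{\rho_i}\to\dot\nu,\qquad\|\dot Y\|+\|\dot\nu\|=1,\qquad\dot Y-\dot\nu\in H.\tag{4}$$

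*Step 1: $\dot\nu$ is orthogonal to $H$.* The map $\Psi((t_j,w_j)_j):=\sum_jJ(t_j,w_j)$ is smooth on $(\mathbb R^m\times\mathbb R^{n+1})^p$. Its derivative at $(\bar t_j,\bar w_j)_j$ sends $(\dot t_j,\dot w_j)_j$ to the functional

$$Y\mapsto\sum_{j=1}^p\big(\langle\dot w_j,Y(\bar t_j)\rangle+\langle\bar w_j,\nabla Y(\bar t_j)\dot t_j\rangle\big),\tag{5}$$

where $\nabla Y$ is the Jacobian matrix. Multiplying the $\ell_j$ by affine maps, we can prescribe arbitrarily the values and Jacobians of an element of $\mathcal P$ at $\bar t_1,\dots,\bar t_p$. Since each $\bar w_j\ne0$, the derivative of $\Psi$ is injective.

Therefore the arguments of $\Psi$ corresponding to $\nu_i$ and $\nu_i'$ differ by $O(\rho_i)$. As $\Psi$ is continuously differentiable, $\dot\nu$ is a functional of the form (5).

Each $Y_\xi$ vanishes at every $\bar t_j$, has zero Jacobian at $\bar t_j$ for $j\ge2$, and takes values in $\mathbb R\zeta\subset\bar w_1^\perp$. Hence $\langle\dot\nu,Y_\xi\rangle=0$. With (4), this gives

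$$\langle\dot\nu,\dot Y\rangle=\|\dot\nu\|^2.\tag{6}$$

*Step 2: a strengthened monotonicity inequality.* Put

$$f_{Y,z}(\tau):=\langle u(\varphi(\tau),z),Y(\varphi(\tau))\rangle.$$

This function depends linearly on $Y$ and is nonnegative when $Y\in\mathcal C$. Choose $\eta>0$ such that $\varphi$ is defined on the ball $\|\tau\|\le2\eta$. Then choose $C>0$ such that $\|\nabla^2f_{Y,z}\|\le C$ and $\|\nabla f_{Y,z}\|\le C\eta$ on this ball, for all $z\in Z$ and all $Y$ near $\bar Y$.

For such $Y\in\mathcal C$ and $\|\tau\|\le\eta$, Taylor's formula evaluated at $\tau-\nabla f_{Y,z}(\tau)/C$ gives Glaeser's inequality

$$f_{Y,z}(\tau)\ge\frac1{2C}\|\nabla f_{Y,z}(\tau)\|^2.\tag{7}$$

For large $i$, the point $t_1$ of $\theta_i$ equals $\varphi(\tau_i)$ with $\tau_i\to0$. By (G2) and $\langle\nu_i,Y_i\rangle=0$, we have $f_{Y_i,z_i}(\tau_i)=0$, and so $\nabla f_{Y_i,z_i}(\tau_i)=0$. Using (G2) for both tuples and then (7), we obtain

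$$-\langle\nu_i'-\nu_i,Y_i'-Y_i\rangle=\langle\nu_i,Y_i'\rangle+\langle\nu_i',Y_i\rangle\ge\lambda_if_{Y_i',z_i}(\tau_i)\ge\frac{\lambda_i}{2C}\|\nabla f_{Y_i'-Y_i,z_i}(\tau_i)\|^2.$$

Divide by $\rho_i^2$ and pass to the limit. By (6),

$$-\|\dot\nu\|^2\ge\frac{\bar\lambda}{2C}\|\nabla f_{\dot Y,\bar z}(0)\|^2.$$

Thus $\dot\nu=0$ and $\nabla f_{\dot Y,\bar z}(0)=0$. By (4), $\dot Y=Y_\xi$ for some $\xi\in L$. But $\nabla f_{Y_\xi,\bar z}(0)=\varphi'(0)^\top\xi$, so $\xi=0$. Hence $\dot Y=\dot\nu=0$, which contradicts (4). □

We identify $\mathcal P^{n+1}$ with the space of polynomial matrices $A$ having rows $A_1,\dots,A_{n+1}\in\mathcal P$.

**Theorem 1** *Let $u\in\mathcal D^2(S)$, and let $d\in\{0,\dots,n-1\}$ satisfy $k(t)\ge d$ for all $t\in T\setminus S$. For Lebesgue almost every $A\in\mathcal P^{n+1}$ such that $Au$ satisfies the Slater condition, the following statements hold:*

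(i) *$E(Au)$ and $N(Au)$ are countable unions of sets of finite $\mathcal H^{n-d}$ measure;*

(ii) *if $d=n-1$, the robust moment cone of $Au$ is closed and convex, and robust duality holds at every $c\in\mathbb R^n$.*

*Proof* Let

$$I:=\{(A,w):\ Au\text{ satisfies the Slater condition and }w\in E(Au)\}.$$

Take $(A,w)\in I$, with $y,\lambda_l,t_l,z_l$ as in the definition of $E(Au)$. Rescale $y$ so that $|y_i|=1$ for some $i$, and put

$$Y:=\sum_{j=1}^{n+1}y_jA_j,\qquad\nu:=\sum_{l=1}^n\lambda_lJ(t_l,u(t_l,z_l)).$$

By (E1), $Y\in\mathcal C$ and $\langle\nu,Y\rangle=0$.

Group the terms with $\lambda_l>0$ according to their index, beginning with $t_1$. This gives a representation (G1). Each resulting vector $w_j$ is nonzero, because its image under the corresponding value of $A$ has positive inner product with $(x_0,-1)$, where $x_0$ is a Slater point of $Au$.

By (E2), $u(t_1,z_1)$ and $u(t_1,z_2)$ are linearly independent. Hence one of them is linearly independent of $w_1$. With this vector and its coefficient, (G2) and (G3) hold. Thus $(Y,\nu)\in\Gamma_d$. Moreover,

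$$A_i=\pm\Big(Y-\sum_{j\ne i}y_jA_j\Big),\qquad w=(\langle A_j,\nu\rangle)_{j=1}^{n+1}.$$

For each choice of $i$ and of the sign, $(A,w)$ is therefore a polynomial function of $(Y,\nu)$, $(y_j)_{j\ne i}$ and $(A_j)_{j\ne i}$. So $I$ is covered by finitely many polynomial images of $\Gamma_d\times\mathbb R^n\times\mathcal P^n$. By Lemma 2, $I$ is a countable union of sets of finite $\mathcal H^s$ measure, where

$$s=(D-d)+n+nD=\dim\mathcal P^{n+1}+n-d.$$

We now apply Eilenberg's inequality [16, Theorem 7.7]. It states that if $X$ is a subset of a Euclidean space, $F:X\to\mathbb R^q$ is Lipschitz and $s>q$, then the upper integral of $v\mapsto\mathcal H^{s-q}(F^{-1}(v))$ over $\mathbb R^q$ is at most a constant times $\mathcal H^s(X)$. With $F(A,w)=A$ on each of the above sets, it gives (i) for $E(Au)$. Lemma 1 then gives (i) for $N(Au)$.

If $d=n-1$, then $\dim_HE(Au)\le1$, so $E(Au)=\emptyset$ by (2). Statement (ii) follows from Lemma 1. □

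If $u$ satisfies the Slater condition, so does $Au$ for all $A$ near the identity. Theorem 1 then applies to almost every small perturbation of $u$. The next example shows that a perturbation may be needed.

*Example 1* Let $n=2$, let $T$ be the unit circle, with points $t=(\cos s,\sin s)$, and let $S=\emptyset$. Take

$$\mathcal U_t=\{(1,0,\cos s-1),\ (0,1,\cos s-1)\}.$$

The robust feasible set is $\mathbb R^2_+$, and $(1,1)$ is a Slater point. For $c=(1,1)$ we have $\inf(RSP)=\sup(ODP)=0$. Attainment would require both elements of $\mathcal U_t$ at $s=0$, so $(1,1,0)\in(\operatorname{cl}M)\setminus M$.

Now apply the linear map $(a_1,a_2,b)\mapsto(a_1,a_2,b+\epsilon a_1\sin s)$ with $\epsilon\ne0$. The two scenarios become binding at the distinct indices $s=\arctan\epsilon$ and $s=0$, and robust duality holds at every $c$.

The unperturbed data also show that [9, Proposition 2] needs an additional hypothesis. That proposition derives the closedness of $M$ from compactness, continuity and the Slater condition alone, but in its proof distinct indices may converge to the same limit. Theorems 1 and 2 and Corollary 1 of [9] are not affected.

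## 3 Robust moment cones: generic convexity and closure

We call a nonempty closed set $\mathcal D\subset\mathcal D^r(S)$ *admissible* if $Au+\beta\in\mathcal D$ whenever $u\in\mathcal D$, $A$ is a $C^r$ matrix function on $Q$, and $\beta\in\mathbb R^{n+1}$. The set $\mathcal D^r(S)$ is admissible. For $Z\subset\mathbb R^q$, so is its subset of *affinely parameterized* data

$$u(t,z)=u^0(t)+\sum_{j=1}^qz_ju^j(t).\tag{8}$$

A property is *generic* in $\mathcal D$ if it holds on a countable intersection of dense open subsets of $\mathcal D$. By Baire's theorem, it then holds on a dense set. Let $\mathcal S$ be the open subset of $\mathcal D$ on which the Slater condition holds. We first deal with the data outside its closure.

**Lemma 3** *Let $\mathcal D$ be admissible, and suppose that $S$ contains the isolated points of $T$. If $u\in\mathcal D\setminus\operatorname{cl}\mathcal S$, then $M=\mathbb R^{n+1}$ and $N(u)=\emptyset$.*

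*Proof* Suppose that $K\ne\mathbb R^{n+1}$. Then some $y\ne0$ is nonnegative on $K$, and in particular $y_{n+1}\le0$. For $\epsilon>0$ we have $\langle u+\epsilon y,y\rangle\ge\epsilon\|y\|^2$ on $T\times Z$. Decreasing slightly the last coordinate of the second factor and rescaling it, we obtain a Slater point for $u+\epsilon y$. So $u\in\operatorname{cl}\mathcal S$, a contradiction.

Hence finitely many vectors $u(t_l,z_l)$, together with $(0_n,-1)$, positively span $\mathbb R^{n+1}$. This property persists under small changes of the vectors. The set $T\setminus S$ is open and has no isolated points, so we may move the indices $t_l\notin S$ until they are pairwise distinct. In any conic combination, terms with a common index in $S$ can be merged by convexity. Thus $M=\mathbb R^{n+1}$, and $\sup(ODP)=\inf(RSP)=+\infty$ for every $c$. □

**Proposition 1** *Let $\mathcal D\subset\mathcal D^r(S)$ be admissible. Suppose that either $r=0$ and $S$ contains the isolated points of $T$, or $r=1$ and $T^{(0)}\subset S$. Then $E(u)=\emptyset$ for generic $u\in\mathcal D$.*

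*Proof* We first cover $T\setminus S$ by countably many compact sets $\Delta\subset T$. If $r=0$, we use the single set of all non-isolated points. If $r=1$, we use compact neighborhoods, each contained in the domain $O$ of a chart (1) with $k\ge1$.

Fix such a set $\Delta$, an index $i\le n+1$, a vector $\zeta\in\mathbb Q^{n+1}$ with $\zeta_i=0$, and $R\in\mathbb N$. Let $\mathcal B$ be the set of $u\in\mathcal D$ for which there exist $\bar t\in\Delta$, $z_\pm\in Z$ and $y$, with $|y_i|=1$ and $\|y\|\le R$, such that

$$\langle u,y\rangle\ge0\text{ on }T\times Z,\qquad\langle u(\bar t,z_\pm),y\rangle=0,\qquad\pm\langle u(\bar t,z_\pm),\zeta\rangle\ge2.$$

By compactness, $\mathcal B$ is closed.

Every $u$ with $E(u)\ne\emptyset$ belongs to one of these countably many sets. Indeed, rescale $y$ in (E1) so that $|y_i|=1$ for some $i$. Choose $\zeta$ having inner products $3$ and $-3$ with the two vectors in (E2). Subtract a multiple of $y$ to make $\zeta_i=0$, and then take a rational approximation. It remains to prove that $\mathcal B$ has empty interior.

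Fix $u\in\mathcal D$. For a real $C^r$ function $f$ on $Q$, put

$$u^f:=u+f\,\langle u,\zeta\rangle\,e_i\in\mathcal D.$$

Then $\langle u^f,\zeta\rangle=\langle u,\zeta\rangle$, and $u^f\to u$ as $f\to0$ in $C^r$.

Suppose that $u^f\in\mathcal B$, with associated $\bar t,z_\pm,y$. There is $\rho_0>0$, depending only on $u$ and $\zeta$, such that $\pm\langle u(t,z_\pm),\zeta\rangle\ge1$ within distance $\rho_0$ of $\bar t$. For $t\in T$ in this ball, the inequalities $\langle u^f(t,z_\pm),y\rangle\ge0$ become

$$h_+(t)\le y_if(t)\le h_-(t),\qquad h_\pm(t):=-\frac{\langle u(t,z_\pm),y\rangle}{\langle u(t,z_\pm),\zeta\rangle},\tag{9}$$

with equality at $\bar t$. The functions $h_\pm$, and their gradients if $r=1$, are bounded and have a modulus of continuity depending only on $u$, $\zeta$ and $R$. Given $\epsilon>0$, we construct $f$ with $C^r$ norm $O(\epsilon)$ for which (9) is impossible.

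*Case $r=0$.* Let $\omega$ be the common modulus, and choose $\rho<\rho_0$ with $\omega(\rho)<\epsilon$. Every ball centered in $\Delta$ contains infinitely many points of $T$. Hence there are disjoint finite sets $T_+,T_-\subset T$ such that each point of $\Delta$ is within distance $\rho$ of both.

Take a continuous $f:T\to[-\epsilon,\epsilon]$ equal to $\pm\epsilon$ on $T_\pm$. For every $\bar t\in\Delta$, some $t\in T$ within distance $\rho$ of $\bar t$ satisfies $|f(t)-f(\bar t)|\ge\epsilon$. But (9) would give $|f(t)-f(\bar t)|\le\omega(\rho)$. So $u^f\notin\mathcal B$.

*Case $r=1$.* Let $\chi$ be a smooth function with compact support in $O$, equal to $1$ near $\Delta$. Let $\kappa_1$ be the first component of $\tau$. For $0<\rho\le1$, put

$$f:=\epsilon\rho\,\chi\cos(\pi\kappa_1/\rho).$$

Its $C^1$ norm is at most a constant times $\epsilon$, uniformly in $\rho$.

Suppose that $u^f\in\mathcal B$. If $\rho$ is small, independently of $\bar t\in\Delta$, the curve

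$$\gamma(s):=\kappa^{-1}(\kappa(\bar t)+se_1),\qquad|s|\le2\rho,$$

lies in $T\cap\{\chi=1\}$ and within distance $\rho_0$ of $\bar t$. By (9), the functions $h_+\circ\gamma$ and $h_-\circ\gamma$ have the same value and derivative at $0$. If $\Lambda$ is their common affine approximation, then

$$|y_if(\gamma(s))-\Lambda(s)|\le2\rho\,\omega(2\rho),\qquad|s|\le2\rho,$$

where the modulus $\omega$ does not depend on $\rho,\bar t,z_\pm,y$.

Choose $s_0\in[-\rho,\rho]$ with $\kappa_1(\bar t)+s_0\in\rho\mathbb Z$. At the points $s_0-\rho,\ s_0,\ s_0+\rho$, the second difference of $f\circ\gamma$ has absolute value $4\epsilon\rho$, while that of $\Lambda$ is zero. Hence $4\epsilon\rho\le8\rho\,\omega(2\rho)$, which is false for small $\rho$. □

**Proposition 2** *Let $r\ge2$, let $\mathcal D\subset\mathcal D^r(S)$ be admissible, and let $d$ be as in Theorem 1. Then $\dim_HE(u)\le n-d$ for generic $u\in\mathcal S$.*

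*Proof* For $j\in\mathbb N$, define $E_j(u)$ in the same way as $E(u)$, with the following additional requirements:

- $\lambda_l\le j$ for all $l$, and $\lambda_1,\lambda_2\ge1/j$;
- $\operatorname{dist}(t_1,S)\ge1/j$, this condition being void if $S=\emptyset$;
- the Gram determinant of $u(t_1,z_1)$ and $u(t_1,z_2)$ is at least $1/j$.

Then $E(u)=\bigcup_jE_j(u)$. If $u_i\to u$ and $w_i\in E_j(u_i)$, compactness of the parameters gives a subsequence of $(w_i)$ converging to a point of $E_j(u)$. Therefore $\{u:E_j(u)\subset V\}$ is open for every open $V\subset\mathbb R^{n+1}$.

Let $\mathcal G_{j,l}$ be the set of $u\in\mathcal S$ such that $E_j(u)$ can be covered by countably many open balls whose radii $\rho_i$ satisfy

$$\sum_i\rho_i^{\,n-d+1/l}<1/l.$$

This set is open by the preceding observation. It is dense in $\mathcal S$ by Theorem 1, since $A$ can be chosen arbitrarily close to the identity. If $u$ belongs to every $\mathcal G_{j,l}$, then $\mathcal H^s(E_j(u))=0$ for all $j$ and all $s>n-d$. □

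We now show that the restrictions on $S$ and the bound $n-d$ cannot be improved.

**Proposition 3** *Let $t_0\in T\setminus S$, and suppose that one of the following holds:*

(a) *$r\ge2$ and $k:=k(t_0)\le n-2$;*

(b) *$r=1$ and $k:=k(t_0)=0$;*

(c) *$r=0$, $t_0$ is isolated, and $k:=0$.*

*Let $Z=\{1,\dots,n-k\}$. Then there is a nonempty open subset of $\mathcal D^r(S)$ on which the Slater condition holds and $\dim_HN(u)\ge n-k$.*

*Proof* Write $x=(x_1,\dots,x_{n-k},x')$ with $x'\in\mathbb R^k$. We describe data through their slack functions

$$g_j(t,x):=\langle a(t,j),x\rangle-b(t,j),\qquad j\in Z.$$

In cases (a) and (b), take a chart (1) at $t_0$ with $O\subset Q\setminus S$. Choose $h$ with $\langle h,\sigma\rangle\ge\|\sigma\|$ on the pointed cone $P$, and put $\psi:=\frac12\|\tau\|^2+\langle h,\sigma\rangle$. Choose $\eta\in(0,1)$ such that $\kappa(O)$ contains the set $\{\|\tau\|\le\eta,\ \|\sigma\|\le\eta\}$, and let $W$ be its preimage under $\kappa$. Let $\chi$ be smooth, with values in $[0,1]$, compactly supported in $O$ and equal to $1$ on $W$.

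In case (c), let $W=\{t_0\}$, let $\chi$ be its indicator function, and take $\psi=0$ and $\eta=1$. The variables $\tau$ and $\sigma$ are then absent.

Define $u^\circ$ by

$$g_1^\circ:=\chi\,(x_1+\psi-\langle\tau,x'\rangle)+1-\chi,\qquad g_j^\circ:=\chi\,(x_j+\psi)+1-\chi\quad(j\ge2).$$

For $t\in S$ the uncertainty set is $\{(0_n,-1)\}$, so $u^\circ\in\mathcal D^r(S)$. The point with $x_j=1$ for all $j$ and $x'=0$ is a Slater point for all data near $u^\circ$.

On $T$, each $g_j^\circ(\cdot,0)$ vanishes at $t_0$ and is positive elsewhere. Hence there is $\rho\in(0,\eta)$ such that, for $\|x\|\le\rho$ and $u$ near $u^\circ$, all minimizers of $g_j(\cdot,x)$ over $T$ lie in $W$.

Put $\epsilon:=\rho/(2n+4)$. Shrink the neighborhood of $u^\circ$ so that, for $\|x\|\le\rho$, the function $g_j-g_j^\circ$ and its derivatives in $(\tau,\sigma)$ up to order $\min\{r,2\}$ have norm at most $\epsilon$ on $W$.

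In the chart, $g_j(\tau,\sigma,x)-g_j(\tau,0,x)\ge(1-\epsilon)\|\sigma\|$ for $\sigma\in P$. If $k\ge1$, then $g_j(\cdot,0,x)$ is also strictly convex on the ball $\|\tau\|\le\eta$. So $g_j(\cdot,x)$ has a unique minimizer $t_j(x)$ over $T$, with coordinates $(\tau_j(x),0)$. This minimizer and the minimum value $m_j(x)$ depend continuously on $x$.

The unperturbed minimizers are $\tau_1^\circ=x'$ and $\tau_j^\circ=0$ for $j\ge2$. First-order optimality gives

$$0\le\langle\nabla_\tau g_j(\tau_j,0,x),\tau_j^\circ-\tau_j\rangle\le-\|\tau_j-\tau_j^\circ\|^2+\epsilon\|\tau_j-\tau_j^\circ\|,$$

so $\|\tau_j-\tau_j^\circ\|\le\epsilon$. Also $|m_1(x)-x_1+\frac12\|x'\|^2|\le\epsilon$, and $|m_j(x)-x_j|\le\epsilon$ for $j\ge2$. Thus the continuous map

$$\Phi(x):=\big(m_1(x),\dots,m_{n-k}(x),\ \tau_1(x)-\tau_2(x)\big)$$

satisfies $\|\Phi(x)-x\|\le\frac12\rho^2+(n+2)\epsilon\le\rho$ on the ball $\|x\|\le\rho$. Brouwer's theorem, applied to $x\mapsto x-\Phi(x)$, gives $\bar x$ with $\Phi(\bar x)=0$.

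The point $\bar x$ is robust feasible. Its active constraints are exactly those with parameters $(t_j,j)$, where $t_j:=t_j(\bar x)$, and we have $t_1=t_2$. For $u$ near $u^\circ$ the vectors $a(t_j,j)$ are linearly independent, because for $t\in W$ the first $n-k$ coordinates of $a^\circ(t,j)$ form the $j$-th unit vector.

Let $c=\sum_j\mu_ja(t_j,j)$ with all $\mu_j>0$. Then $\bar x$ solves $(RSP)$. By complementary slackness, a feasible solution of $(ODP)$ with value $\langle c,\bar x\rangle$ could use only the active vectors $u(t_j,j)$. It could not use both $u(t_1,1)$ and $u(t_2,2)$, since $t_1=t_2$. This contradicts the uniqueness of the representation of $c$. So $N(u)$ contains a nonempty relatively open subset of an $(n-k)$-dimensional subspace. □

Let $\Sigma_0$ be the set of isolated points of $T$. Put $\Sigma_1:=T^{(0)}$, and $\Sigma_r:=T^{(n-2)}$ for $2\le r\le\infty$.

**Theorem 2** *Let $n\ge2$ and $r\in\{0,1,\dots,\infty\}$. Let $T$ be a compact metric space if $r=0$ and a curved polyhedron if $r\ge1$, and let $S\subset T$ be closed. The following statements are equivalent:*

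(i) *$\Sigma_r\subset S$.*

(ii) *For every compact metric space $Z$ and every admissible $\mathcal D\subset\mathcal D^r(S)$, generic data in $\mathcal D$ have a closed convex robust moment cone and satisfy robust duality at every $c\in\mathbb R^n$.*

(iii) *For every finite $Z$, the data satisfying robust duality at every $c\in\mathbb R^n$ are dense in $\mathcal D^r(S)$.*

*Moreover, suppose that $r\ge2$ and (i) fails, and let $d:=\min\{k(t):t\in T\setminus S\}$. Then $\dim_HN(u)\le n-d$ for generic $u$ in every admissible class. When $Z$ has $n-d$ points, $\dim_HN(u)\ge n-d$ on a nonempty open subset of $\mathcal D^r(S)$.*

*Proof* [(i) ⇒ (ii)] The set $\mathcal S\cup(\mathcal D\setminus\operatorname{cl}\mathcal S)$ is open and dense in $\mathcal D$. Since $\Sigma_r$ contains the isolated points, Lemma 3 gives the conclusion on $\mathcal D\setminus\operatorname{cl}\mathcal S$.

For generic $u\in\mathcal S$ we have $E(u)=\emptyset$. This follows from Proposition 1 if $r\le1$, and from Proposition 2 with $d=n-1$ and (2) if $r\ge2$. Now apply Lemma 1.

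[(ii) ⇒ (iii)] This follows from Baire's theorem.

[(iii) ⇒ (i)] If $t_0\in\Sigma_r\setminus S$, Proposition 3 contradicts (iii).

In the last assertion, the upper bound is trivial for $d=0$. For $d\ge1$, the set $S$ contains the isolated points, and the bound follows from Proposition 2 and Lemmas 1 and 3. The lower bound is Proposition 3(a). □

Taking $S=\emptyset$, we obtain robust duality for affinely parameterized uncertainty with no convexity assumption.

**Corollary 1** *Let $T\subset\mathbb R^m$ be a compact smooth submanifold of dimension $d\ge1$ without boundary, and let $Z\subset\mathbb R^q$ be any nonempty compact set. If $r\le1$ or $n\le d+1$, then generic $C^r$ data of the form (8) satisfy robust duality at every $c$. Otherwise, they satisfy it outside a set of objectives of Hausdorff dimension at most $n-d$.*

*Proof* The data (8) form an admissible class, and $k(t)=d$ for all $t\in T$. Apply Theorem 2. □

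*Example 2* Let $T=[0,1]^2$ and $n=3$. To make robust duality at every $c$ generic for every $Z$, one needs convexity at no index for continuous data, at the four corners for $C^1$ data, and on the whole boundary for $C^2$ data. If $C^2$ data are required to be convex only at the corners, the exceptional objectives generically form a set of dimension at most $2$ in $\mathbb R^3$. With two scenarios per index, their dimension is at least $2$ on a nonempty open set of data.

## 4 Generic robust semi-infinite Farkas' lemma

For $(c,\gamma)\in\mathbb R^n\times\mathbb R$, consider the following statements:

1) $\big[\langle a,x\rangle\ge b\ \ \forall(a,b)\in\mathcal U_t,\ \forall t\in T\big]\Rightarrow\langle c,x\rangle\ge\gamma$.

2) There exist $\lambda\in\mathbb R_+^{(T)}$ and $(a_t,b_t)\in\mathcal U_t$, $t\in T$, such that $\sum_t\lambda_ta_t=c$ and $\sum_t\lambda_tb_t\ge\gamma$.

For consistent systems, [9, Corollary 3] characterizes their equivalence by the closedness and convexity of $M$; see also [15]. For typical systems, a condition on the index set suffices.

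**Corollary 2** (Generic robust Farkas' lemma) *Let $n,r,T$ and $S$ be as in Theorem 2.*

(i) *If $\Sigma_r\subset S$, then for generic data in any admissible class, 1) and 2) are equivalent for all $(c,\gamma)$.*

(ii) *If $\Sigma_r\not\subset S$, then for some finite $Z$ there is a nonempty open subset of $\mathcal D^r(S)$ on which 1) does not imply 2) for some $(c,\gamma)$.*

(iii) *If $r\ge2$, $\Sigma_r\not\subset S$ and $d$ is as in Theorem 2, then for generic data in any admissible class, 1) and 2) are equivalent for all $\gamma$ and all $c$ outside a set of Hausdorff dimension at most $n-d$.*

*Proof* Statement 1) says that $\inf(RSP)\ge\gamma$. Statement 2) says that $(ODP)$ has a feasible solution of value at least $\gamma$. For fixed $c$, they are equivalent for every $\gamma$ if and only if $c\notin N(u)$. The conclusions follow from Theorem 2 and Proposition 3. □

## 5 Conclusion

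For programs with a compact index set and compactly parameterized uncertainty, we have identified the indices at which convexity is needed for robust duality to hold generically at all objectives. They are the isolated points for continuous data and, on curved polyhedra, the vertices for $C^1$ data and the faces of dimension at most $n-2$ for smoother data. When smoother data are convex on fewer faces, we have found the sharp generic bound for the dimension of the exceptional objectives. These results concern typical data. For a prescribed instance, the cone condition of [9] remains the exact criterion.
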